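# Agnostic Active Learning Does Not Always Beat Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning is meant to reach the accuracy of passive learning with fewer calls to a costly labeler. Without label noise, it saves an unbounded factor for every VC class and every nontrivial distribution. Hanneke (2012) conjectured that the same holds under arbitrary noise, when the passive learner is a suitable empirical risk minimizer (ERM). We disprove this conjecture. We construct a class of VC dimension at most five on which every active learner, for some distribution and at infinitely many accuracies, needs 99% of the labels that any ERM needs. The Bayes classifier belongs to the class, the noise is below 1% at every point, and the marginal is known to the learner. We then prove a positive result at polynomial rates. For every VC class there is one streaming algorithm with the following property. If the best classifier is unique and some ERM has label complexity $O(\varepsilon^{-p}\log^q(1/\varepsilon))$ with $1<p<2$, then the algorithm has label complexity $o(\varepsilon^{-p}\log^q(1/\varepsilon))$. No noise condition is assumed. We show instead that such an ERM rate implies one.

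## 1 Introduction

In active classification, a learner sees unlabeled examples for free, pays for the labels it requests, and tries to come within $\varepsilon$ of the best error in a hypothesis class. The natural baseline is to label every example and run ERM. The basic question is when choosing the labels is much cheaper than this baseline.

Most guarantees in the agnostic setting need a favorable instance. Disagreement-based methods need a small disagreement coefficient (Balcan et al., 2009; Huang et al., 2015). Zhang and Chaudhuri (2015) and Chen et al. (2022) obtain further savings from a cheap weak labeler, provided that its mistakes are predictable or evenly spread. Hanneke (2025) removed the disagreement coefficient from the leading term, and showed that active learning improves the *minimax* label complexity of every class. A minimax result compares two worst cases. It does not say whether labels are saved on the distribution at hand.

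Balcan et al. (2010) and Hanneke (2012) settled this instance-wise question for noiseless labels. For any VC class and any passive learner, some active learner needs a vanishing fraction of its labels on every nontrivial distribution. Yang and Hanneke (2013) extended this to noise of constant rate. Under general noise, Hanneke (2012) gave an artificial passive learner that cannot be improved. He conjectured that ERM can always be improved (his Conjecture 23). To our knowledge the conjecture has remained open.

Either answer faces a difficulty. A counterexample must handle *every* tie-breaking rule, since the conjecture may choose its ERM. A proof must beat the *actual* risk of ERM, which can be far below the known upper bounds.

Our results are as follows. **(1)** The conjecture is false (Section 4.1). It fails under arbitrarily small bounded noise, and the possible saving can be made an arbitrarily small fraction of the labels. **(2)** We prove a converse to the usual analysis of ERM (Section 4.2). If the optimum is unique and one ERM converges at a polynomial rate strictly between $m^{-1/2}$ and $m^{-1}$, then a Bernstein condition holds, and all hypotheses that fit the sample as well as the optimum share that rate. **(3)** Using this converse, we show that one active learner strictly improves every such rate, logarithmic factors included (Section 4.3). The counterexample lies at the endpoint $m^{-1}$ of this range. Appendix A discusses earlier work and the origin of our tools.

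## 2 Preliminaries

Let $\mathcal H$ be a class of classifiers $\mathcal X\to\{0,1\}$ with VC dimension $1\le d<\infty$. Examples $z_i=(x_i,y_i)$ are drawn i.i.d. from a distribution $\mathcal D$. We write
$$\operatorname{err}(h)=\mathbb P(h(x)\ne y),\qquad \nu=\inf_{h\in\mathcal H}\operatorname{err}(h),\qquad \operatorname{reg}(h)=\operatorname{err}(h)-\nu .$$
As usual, learners and suprema over $\mathcal H$ are assumed measurable.

**Protocol and goal of the problem.** A passive learner with budget $m$ receives $z_1,\dots,z_m$. It is an *ERM* if it always returns a member of $\mathcal H$ with the fewest mistakes on them. An active learner with budget $n$ observes $x_1,x_2,\dots$, obtains at most $n$ of their labels from the strong labeler, and returns a classifier, not necessarily in $\mathcal H$. For a learner $A$ of either kind, the label complexity is
$$\Lambda_A(\varepsilon,\mathcal D)=\min\{n_0:\ \mathbb E\operatorname{reg}(A(n))\le\varepsilon\text{ for all }n\ge n_0\}.$$
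A distribution is *nontrivial* for $A$ if $\Lambda_A(\varepsilon,\mathcal D)$ is finite and grows faster than every power of $\log(1/\varepsilon)$.

**Conjecture 2.1 (Hanneke, 2012, Conjecture 23).** *For every VC class there are an ERM and an active learner $A$ such that, for every $\mathcal D$ that is nontrivial for this ERM, some $c\ge1$ satisfies*
$$\Lambda_A(c\varepsilon,\mathcal D)=o\big(\Lambda_{\rm ERM}(\varepsilon,\mathcal D)\big)\qquad(\varepsilon\to0).$$

**Weak labeling oracle.** A weak labeler supplies a free label $y^{\rm WL}$ for each example. Its error is $\mathbb P(y^{\rm WL}\ne y)$.

**Unique optimum.** Our positive results use one qualitative assumption.

**Assumption 2.1.** There is a classifier $h^*$, not necessarily in $\mathcal H$, such that $\rho(h):=\mathbb P(h(x)\neq h^*(x))$ satisfies
$$\sup\{\rho(h):h\in\mathcal H,\ \operatorname{reg}(h)\le t\}\to0\qquad(t\to0).$$

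It follows that $\operatorname{err}(h^*)=\nu$. No rate of convergence is assumed, and $h^*$ need not be the Bayes classifier.

**Other notations.** A *regular rate of exponent $a$* is a positive measurable function $\psi$ with $\psi(tm)/\psi(m)\to t^{-a}$ as $m\to\infty$, for every $t>0$. An example is $m^{-a}\log^q(2m)$. A class *shatters* a $k$-tuple if it realizes all $2^k$ labelings of it. Every nonempty class shatters the empty tuple.

## 3 A Hard Class and a Template for Active Learning

This section gives the two constructions. Their analysis is in Appendices C and E.

### 3.1 The hard class

Fix $\gamma\in(0,1/10)$ and put $r=\lceil3/\gamma\rceil$. Let $s_1$ be a large power of two, and set
$$s_{k+1}=s_k^{4r},\qquad q_k=s_k^{\,r}.$$

**Lines.** Choose $s_k$ slopes in the finite field $\mathbb F_{q_k}$. Let $\mathcal L_k$ be the set of all $s_kq_k$ lines of $\mathbb F_{q_k}^2$ with these slopes. A *word* is a finite or infinite sequence $(\ell_1,\ell_2,\dots)$ with $\ell_k\in\mathcal L_k$. We write $\sigma|k$ for the first $k$ letters of $\sigma$.

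**Domain and marginal.** Each word $\sigma$ of finite length $k\ge1$ has two atoms:

- a *node* $u_\sigma$, of mass $w_k=s_k^{-(r+2)}$;
- a *gate* $v_\sigma$, of mass $1/s_{k+1}$.

The remaining mass is spread over $\Omega=\prod_{k\ge1}\mathbb F_{q_k}^2$, with independent uniform coordinates. There are $\prod_{j\le k}s_j^{r+1}\le s_k^{r+3/2}$ words of length $k$. We may therefore choose $s_1$ so that the atoms have total mass at most $\gamma/2$ and $\sum_k1/q_k\le\gamma/2$.

A *cell of order $j$* is a subset of $\Omega$ obtained by fixing the first $j$ coordinates. For $\sigma=(\ell_1,\dots,\ell_k)$ define
$$E_\sigma=\{\omega\in\Omega:\ \omega_k\in\ell_k,\text{ and }\omega_j\notin\ell_j\text{ for all }j<k\}.$$

**Hypotheses.** We identify a classifier with its positive set. The class $\mathcal H_\gamma$ has two kinds of members.

- For each infinite word $\pi$, the path $h_\pi=\{u_{\pi|1},v_{\pi|1},u_{\pi|2},v_{\pi|2},\dots\}$.
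- For each word $\sigma$ of finite length $k\ge 1$, and each union $T\subseteq E_\sigma$ of at most two cells of order $k+1$, the set
$$h_{\sigma,T}=\{u_{\sigma|1},v_{\sigma|1},\dots,u_{\sigma|k-1},v_{\sigma|k-1},u_\sigma\}\cup T .$$

**Labels.** Each infinite word $\pi=(\ell_1,\ell_2,\dots)$ defines a distribution $\mathcal D_\pi$. Atoms are labeled by $h_\pi$ without noise. A point $\omega\in\Omega$ has label 1 with probability $\gamma$ if $\omega_k\in\ell_k$ for some $k$. All other points of $\Omega$ have label 0.

The construction rests on three ideas.

**➊ The noise locates the target.** Given the first $k-1$ lines, finding the next node directly takes order $s_kq_k$ queries. Finding a noisy label on $\ell_k$ takes only about $q_k/\gamma$. All points of the plane lie on equally many lines, so choosing the queries hardly speeds up this search.

**➋ ERM reads the noise by overfitting.** Two noisy points determine their line. A hypothesis with the correct $k$-th line can fit both, while one with a wrong $k$-th line can fit only one. Every ERM therefore selects the correct node, even without having sampled it.

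**➌ The search never gets easier.** Each level excludes only a small part of $\Omega$, so the region to be searched keeps almost all of the mass. The gates eliminate hypotheses from earlier levels. The same two cells can thus be reused at every level, and the VC dimension stays bounded.

### 3.2 SELF-WL: learning with a self-made weak labeler

Our algorithm builds its own weak labeler, which predicts $h^*$, together with a rule for when to call the strong labeler. Every step uses a fresh part of the stream.

> **Algorithm 1: SELF-WL**
>
> **Input:** class $\mathcal H$ and budget $n$. Set $L=\lfloor n/(2d+2)\rfloor$.
>
> **Phase 1: Pilot.** Query $L$ examples. Let $V$ be the set of hypotheses whose empirical error is within $L^{-1/4}$ of the minimum. Write $V^{x,y}=\{h\in V:h(x)=y\}$.
>
> **Phase 2: Data collection and training.** For $k=0,\dots,d$:
>
> 1. Draw $L$ unlabeled $k$-tuples and keep those shattered by $V$. Call $y$ *plausible* at $x$ if $V^{x,y}$ shatters more than $3/4$ of the kept tuples.
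> 2. Process the stream. If exactly one label is plausible at $x$, record it as $y^{\rm WL}$. Otherwise query $x$. Stop after $L^2$ examples, or just before query number $L+1$.
> 3. Retain the first $m$ processed examples, where $m$ is the largest available power of 16. Among the hypotheses in $\mathcal H$ that agree with all retained weak labels, let $h_k$ minimize the number of mistakes on the retained strong labels. If there is no such hypothesis, choose $h_k\in\mathcal H$ arbitrarily.
>
> **Phase 3: Selection.** Start with $h=h_0$. For $k=1,\dots,d$, scan $L^3$ examples and query the first $L$ on which $h$ and $h_k$ disagree. If $L$ are found and $h_k$ makes fewer mistakes on them, set $h=h_k$.
>
> **Return** $h$.

The algorithm makes at most $(2d+2)L\le n$ queries. The shattering test in Phase 2 is adapted from Hanneke (2012). For one value of $k$, it yields a hypothesis that fits a sample much larger than $n$ as well as $h^*$ does. This hypothesis need not be an empirical minimizer. Our main task is to show that it still attains the rate of ERM.

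## 4 Theoretical guarantees

### 4.1 Label complexity lower bound

**Theorem 4.1 (Conjecture 2.1 is false).** *Let $\gamma\in(0,1/10)$. The class $\mathcal H_\gamma$ has VC dimension at most 5. The distributions $\mathcal D_\pi$ share one marginal and satisfy $\mathbb P(y\ne h_\pi(x)\mid x)\le\gamma$ for all $x$. Moreover:*

*(a) Every $\mathcal D_\pi$ is nontrivial for every ERM.*

*(b) For every active learner $A$ there are a word $\pi$ and a sequence of accuracies $\varepsilon\to0$ with the following property. For every $c\ge1$ and every ERM, all sufficiently small $\varepsilon$ in the sequence satisfy*
$$\Lambda_A(c\varepsilon,\mathcal D_\pi)\ \ge\ \max\Big\{(1-6\gamma)\,\Lambda_{\rm ERM}(\varepsilon,\mathcal D_\pi),\ \ \varepsilon^{-1+\gamma}\Big\}.$$
*This holds even if $A$ knows the marginal and may request a fresh label at any point of $\mathcal X$.*

**Discussion.** An active learner can imitate ERM, so the factor $1-6\gamma$ cannot be replaced by a number above 1. The noise rate takes only the values $0$ and $\gamma$. If it took a single value, an unbounded saving would be possible (Yang and Hanneke, 2013).

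**Remark 4.1.** Under every $\mathcal D_\pi$, the weak labeler $y^{\rm WL}\equiv0$ has error at most $\gamma$, and any learner can simulate it. So a small overall weak-label error does not guarantee an unbounded saving over ERM either. The savings of Zhang and Chaudhuri (2015) and Chen et al. (2022) use additional information about where the weak labeler errs.

### 4.2 Generalization guarantees

Define the worst excess risk of a hypothesis that fits the sample as well as $h^*$:
$$Y_m=\sup\Big\{\operatorname{reg}(h):\ h\in\mathcal H,\ \ \sum_{i\le m}\mathbb 1[h(x_i)\ne y_i]\le\sum_{i\le m}\mathbb 1[h^*(x_i)\ne y_i]\Big\}.$$
The standard analysis of ERM assumes a Bernstein condition, uses it to bound $Y_m$, and deduces a rate for ERM. The next theorem reverses both steps.

**Theorem 4.2 (Converse for ERM).** *Let Assumption 2.1 hold, and let $\psi$ be a regular rate of exponent $a\in(1/2,1)$. Suppose that some ERM $\hat h_m$ has $\mathbb E\operatorname{reg}(\hat h_m)=O(\psi(m))$. Then:*

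*(a) $\mathbb E\,Y_m=O(\psi(m))$.*

*(b) For every $\kappa\in(0,2-1/a)$ there is $B<\infty$ such that $\rho(h)\le B\operatorname{reg}(h)^\kappa$ for all $h\in\mathcal H$.*

### 4.3 Label complexity of SELF-WL

**Theorem 4.3.** *Under the hypotheses of Theorem 4.2, the output of SELF-WL with budget $n$ has expected excess risk $o(\psi(n))$.*

The algorithm is not told $\psi$, the ERM, or anything about $\mathcal D$. Taking $\psi(m)=(\log^q(2m)/m)^{1/p}$ gives the statement in the abstract. There is also a consequence for irregular learning curves.

**Corollary 4.1.** *Let Assumption 2.1 hold, and let an ERM satisfy*
$$\limsup_{m\to\infty}\frac{\ln\mathbb E\operatorname{reg}(\hat h_m)}{\ln m}\in(-1,-1/2).$$
*Then*
$$\liminf_{\varepsilon\to0}\frac{\Lambda_{\text{SELF-WL}}(\varepsilon,\mathcal D)}{\Lambda_{\rm ERM}(\varepsilon,\mathcal D)}=0 .$$
*If in addition $\mathbb E\operatorname{reg}(\hat h_m)=\Theta(\psi(m))$ for a regular rate $\psi$, the ratio tends to 0. In that case the conclusion of Conjecture 2.1 holds at $\mathcal D$ with $c=1$.*

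**Comparison with Hanneke (2012).** His negative result (Theorem 22) concerns one specially designed passive learner, whereas Theorem 4.1 covers all ERMs at once. His positive agnostic results assume a Tsybakov-type condition and compare with the known upper bounds for ERM under that condition. Theorem 4.3 compares with the rate that ERM attains on the given distribution.

## 5 Conclusions

Instance-wise improvement over passive learning holds without noise and under uniform noise. We showed that it fails under bounded noise, even against ERM. We also showed that it holds when the optimum is unique and ERM converges at a regular polynomial rate strictly between $m^{-1/2}$ and $m^{-1}$.

Several questions remain. Our hard class is built for the purpose, and we do not know whether Conjecture 2.1 holds for linear separators. We do not know whether Assumption 2.1 can be dropped, or whether the lower limit in Corollary 4.1 is always a limit. Finally, SELF-WL is not computationally efficient, and its guarantee is asymptotic.

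## Appendix A: Related works

Worst-case label complexity is studied by Hanneke and Yang (2015) and Hanneke (2025). Work on universal rates fixes the distribution, as we do, but asks for one rate that holds for all distributions. See Hanneke et al. (2024) for realizable active learning, and Hanneke and Xu (2025) and Hanneke and Moran (2026) for agnostic passive learning. Conjecture 2.1 instead compares two learning curves on the same distribution.

Several of our tools come from earlier work.

- Encoding the target in the noise is the idea behind Theorem 22 of Hanneke (2012). The new step here is to force every ERM over a fixed VC class to decode it.
- Trees with rapidly growing degrees are used by Balcan et al. (2010).
- Passing from a random instance to one fixed instance by Fatou's lemma follows Antos and Lugosi (1998) and Bousquet et al. (2021).
- Bartlett and Mendelson (2006) and Chatterjee (2014) relate the risk of ERM to penalized suprema of empirical or Gaussian processes.
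- Lemma D.1 uses Lindeberg's method with a soft maximum, as in Chatterjee (2005).
- Lemma E.1 adapts the shatterable-set argument of Hanneke (2012).

## Appendix B: Notations for analysis

The letter $C$ denotes an absolute constant that may change between statements. Constants in $O(\cdot)$ may depend on $\mathcal H$, $\mathcal D$, $\psi$ and the ERM. Under Assumption 2.1, put
$$f_h(z)=\mathbb 1[h(x)\ne y]-\mathbb 1[h^*(x)\ne y],\qquad \xi_h(z)=\operatorname{reg}(h)-f_h(z).$$
Then $\mathbb E\xi_h=0$, $|\xi_h|\le2$ and $\mathbb E\xi_h^2=\rho(h)-\operatorname{reg}(h)^2$. Since $\inf_h\rho(h)=0$,
$$\text{almost surely, for every }m,\text{ some }h\in\mathcal H\text{ equals }h^*\text{ on }x_1,\dots,x_m.\tag{1}$$

We use four standard facts about VC classes (van der Vaart and Wellner, 1996; Boucheron et al., 2005; Massart and Nédélec, 2006).

- **(F1) Uniform convergence.** With probability at least $1-2e^{-2mt^2}$, all empirical errors on $m$ examples are within $C\sqrt{d/m}+t$ of the true errors.
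- **(F2) Nets.** For the distance $\mathbb P(h\ne h')$, the class has a $1/m$-net $\mathcal N\subseteq\mathcal H$ with $\ln|\mathcal N|\le Cd\ln(2m)$. On a sample of size at most $16m$, the largest number of disagreements between two hypotheses at distance at most $1/m$ has expectation at most $Cd\ln(2m)$.
- **(F3) Equicontinuity.** $\lim_{\delta\to0}\limsup_m m^{-1/2}\,\mathbb E\sup_{\rho(h)\le\delta}\big|\sum_{i\le m}\xi_h(z_i)\big|=0$.
- **(F4) Bounded noise.** Suppose some $h\in\mathcal H$ has $\mathbb P(y\ne h(x)\mid x)\le1/4$ everywhere. Then, for $m\ge2$ and $t>0$, every ERM has excess risk at most $C(d\ln m+t)/m$ with probability at least $1-e^{-t}$.

We also use two facts on regular variation (Bingham et al., 1987).

- **(F5)** A regular rate of exponent $a>0$ satisfies $\psi(m)=m^{-a+o(1)}$ and $\sup_{n\ge m}\psi(n)\sim\psi(m)$.
- **(F6) Valiron's proximate order theorem.** If a positive sequence has $\limsup_m\ln f(m)/\ln m=-a$ with $a$ finite, there is a regular rate $\psi$ of exponent $a$ with $\limsup_m f(m)/\psi(m)=1$.

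## Appendix C: The lower bound and its analysis

In this appendix $\gamma$ is fixed, and $o(\cdot)$ refers to $k\to\infty$, uniformly over words and learners. Put
$$\varepsilon_k=\frac{w_k}{s_k}=s_k^{-(r+3)},\qquad m_k=\Big\lceil(1+3\gamma)\frac{q_k\ln s_k}{\gamma}\Big\rceil,\qquad n_k=\Big\lfloor(1-3\gamma)\frac{q_k\ln s_k}{\gamma}\Big\rfloor .$$

### C.1 Basic properties

The atoms form a forest in which $u_\sigma$ is the parent of $v_\sigma$, and $v_\sigma$ is the parent of each $u_{\sigma\ell}$. On the atoms, every hypothesis is a path from a root, so no two atoms are shattered. Cells are intervals in the lexicographic order on $\Omega$, and unions of two intervals shatter no five points. The VC dimension is therefore at most $1+4$.

The classifier $h_\pi$ is Bayes optimal for $\mathcal D_\pi$. Hence every classifier $h$ satisfies
$$\mathbb P(x\text{ is an atom and }h(x)\ne h_\pi(x))\le\operatorname{reg}(h)\le\mathbb P(h\ne h_\pi).\tag{2}$$
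Along a path, each atom has at most half the mass of its parent. The choice of $s_1$ gives $\mathbb P(E_\sigma)\ge(1-\gamma)/q_k$ for words of length $k$. It also gives $\mathbb P(y=1)\le\gamma$, as claimed in Remark 4.1.

Each line of $\mathcal L_k$ contains a fraction $1/q_k$ of the points. Each point lies on $s_k$ lines, which is a fraction $1/q_k$ of them. Distinct lines share at most one point. Two independent uniform points lie on a common line with probability at most $s_k/q_k$.

Fix $\pi=(\ell_1,\ell_2,\dots)$. Call a sample *$k$-generic* if the following hold for every $j>k$:

- no sample point in $\Omega$ has its $j$-th coordinate on $\ell_j$;
- no two sample points in $\Omega$ have their $j$-th coordinates on a common line of $\mathcal L_j$.

In such a sample, a cell of order $k+1$ contains at most one point. For a sample of size $m$, a union bound gives
$$\mathbb P(\text{not }k\text{-generic})\le\sum_{j>k}\Big(\frac m{q_j}+\frac{m^2s_j}{q_j}\Big)\le4m^2s_{k+1}^{1-r}.\tag{3}$$

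The *score* of a hypothesis is the number of examples labeled 1 that it contains, minus the number labeled 0 that it contains. An ERM maximizes the score.

### C.2 Analysis of ERM

**Lemma C.1.** *For all large $k$, every ERM and every $\pi$ satisfy $\Lambda_{\rm ERM}(\varepsilon_k,\mathcal D_\pi)\le m_k$.*

*Proof.* Write $s=s_k$, $q=q_k$, $u=u_{\pi|k}$ and $v=v_{\pi|k-1}$. If $m\ge s^{r+4}$, (F4) bounds the expected excess risk by $C\ln m/m\le\varepsilon_k$. So let $m_k\le m\le s^{r+4}$.

The gate $v$ has mass $1/s$, and $m/s\ge s^{r-1}$. By (2) and (F4),
$$\mathbb P(v\notin\hat h_m)\le m^5e^{-m/(Cs)}=o(\varepsilon_k).$$
A hypothesis containing $v$ has a word of length at least $k$ that extends $\pi|k-1$. Its cells have total mass at most $2q_{k+1}^{-2}$. By (2), its excess risk is at most $5w_k$. If it also contains $u$, its excess risk is at most $5/s_{k+1}=o(\varepsilon_k)$. Since $\varepsilon_k=w_k/s$, it suffices to prove
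$$\mathbb P(v\in\hat h_m,\ u\notin\hat h_m)=o(1/s).\tag{4}$$

Each of the following three events fails with probability $o(1/s)$.

1. *At least two examples in $E_{\pi|k}$ have label 1.* Their number is binomial with mean $\mu\ge(1+3\gamma)(1-\gamma)\ln s\ge(1+\gamma)\ln s$. The failure probability is at most $(1+\mu)e^{1-\mu}$.
2. *No two sample points in $E_{\pi|k}$ have the same $k$-th coordinate.* The failure probability is at most $m^2q^{-3}\le s^{8-r}$.
3. *The sample is $k$-generic.* This follows from (3).

Assume all three. Let $N$ count the examples at the atoms of $h_\pi$ up to and including $v$. Take two positive examples from event 1, and let $T$ be the union of their cells of order $k+1$. These cells contain no other example, so $h_{\pi|k,T}$ has score at least $N+2$.

Now take a hypothesis that contains $v$ but not $u$. Its $k$-th letter is some $\ell'\ne\ell_k$, so all its atoms after $v$ have label 0. We claim that its cells contain at most one positive example.

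- If its word is infinite, it has no cells.
- If its word has finite length $j>k$, all points of its cells have their $j$-th coordinate on one line. Genericity gives the claim.
- If its word has length $k$, its cells avoid $\ell_1,\dots,\ell_{k-1}$. By genericity, a positive example in them lies in $E_{\pi|k}$. Its $k$-th coordinate therefore lies in $\ell_k\cap\ell'$, which has at most one point. Event 2 gives the claim.

This hypothesis has score at most $N+1$, so no ERM returns it. This proves (4). ∎

**Lemma C.2.** *For every ERM and every $\pi$, the label complexity is finite, and it is at least $(8\varepsilon)^{-1/(4r)}$ for all small $\varepsilon$.*

*Proof.* Finiteness follows from (F4). Take $m=s_{k+1}$. The gate $v_{\pi|k}$ and the later atoms of $h_\pi$ have total mass at most $2/m$. With probability at least $e^{-2}-o(1)$, none of them is sampled. With probability $1-o(1)$, the sample is $k$-generic by (3) and contains a positive example in $E_{\pi|k}$. For large $k$, all these events hold together with probability at least $1/8$.

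Assume that they do, and let $N$ count the examples in $h_\pi$. Some $h_{\pi|k,T}$ has score $N+1$. A hypothesis containing $v_{\pi|k}$ has cells that avoid $\ell_1,\dots,\ell_k$. By genericity they contain no positive example, so its score is at most $N$. Every ERM therefore omits $v_{\pi|k}$, and
$$\mathbb E\operatorname{reg}(\hat h_m)\ge\frac1{8m}\qquad\text{for }m=s_{k+1}.\tag{5}$$
Given a small $\varepsilon$, choose $k$ with $1/(8s_{k+2})\le\varepsilon<1/(8s_{k+1})$. Then $\Lambda_{\rm ERM}(\varepsilon,\mathcal D_\pi)>s_{k+1}\ge(8\varepsilon)^{-1/(4r)}$. ∎

By (5) and (F4), the upper limit in Corollary 4.1 equals $-1$ for every $\mathcal D_\pi$.

### C.3 Analysis of active learners

**Lemma C.3.** *For every active learner $A$ there is a word $\pi$ such that, for infinitely many $k$,*
$$\mathbb E_{\mathcal D_\pi}\operatorname{reg}(A(n_k))\ge\tfrac\gamma4\,s_k^{\gamma}\,\varepsilon_k .$$

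*Proof.* Draw the letters of $\pi$ independently and uniformly. The unlabeled stream is independent of $\pi$, so we treat it as part of the learner's internal randomness $W$. We allow fresh labels at arbitrary points, which only strengthens the learner.

Fix $k$ and put $n=n_k$. Let $B_1,\dots,B_n$ and $B'_1,\dots,B'_n$ be independent Bernoulli$(\gamma)$ variables. In the *real run*, atoms are labeled by $h_\pi$. If query $t$ is a point $\omega\in\Omega$, the answer is

- $B_t$, if $\omega_j\in\ell_j$ for some $j<k$;
- otherwise $B'_t$, if $\omega_j\in\ell_j$ for some $j\ge k$;
- otherwise 0.

Given $\pi$, this run has the law of $A(n)$ under $\mathcal D_\pi$.

The *null run* uses the same $W$ and $B$. It replaces each $B'_t$ by 0, and answers 0 at all atoms whose word has length at least $k$. It is a function of $(W,B,\pi|k-1)$, so it is independent of $B'$ and of $\ell_k,\ell_{k+1},\dots$.

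Let $\mathcal E_k$ be the event that the null run has the following four properties.

1. At most $(1+\gamma)n/q_k$ queries have their $k$-th coordinate on $\ell_k$.
2. No query has its $j$-th coordinate on $\ell_j$ for any $j>k$.
3. No query is an atom whose word begins with $\pi|k$.
4. The output disagrees with $h_\pi$ on some child of $v_{\pi|k-1}$.

Condition on the null run. By Markov's inequality, property 1 fails with probability at most $1/(1+\gamma)$. Properties 2, 3 and 4 fail with probabilities at most $2n/q_{k+1}$, $n/(s_kq_k)$ and $1/(s_kq_k)$, respectively. These three bounds are $o(1)$. Hence $\mathbb P(\mathcal E_k)\ge\gamma/2$ for large $k$.

Suppose that $\mathcal E_k$ holds and that $B'_t=0$ for every query counted in property 1. By induction over the queries, the two runs coincide. By property 4 and (2), the real output then has excess risk at least $w_k$.

The vector $B'$ is independent of $(W,B,\pi)$. So on $\mathcal E_k$, the condition on $B'$ has conditional probability at least
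$$(1-\gamma)^{(1+\gamma)n/q_k}\ge s_k^{-(1+\gamma)(1-3\gamma)/(1-\gamma)}\ge s_k^{-(1-\gamma)}.$$
Here we used $-\ln(1-\gamma)\le\gamma/(1-\gamma)$. Excess risks are nonnegative by (2), so
$$\mathbb E_{\mathcal D_\pi}\operatorname{reg}(A(n_k))\ge\mathbb P(\mathcal E_k\mid\pi)\,s_k^\gamma\,\varepsilon_k .$$
Finally, the reverse Fatou lemma gives $\mathbb E\limsup_k\mathbb P(\mathcal E_k\mid\pi)\ge\gamma/2$. Some $\pi$ therefore has $\mathbb P(\mathcal E_k\mid\pi)\ge\gamma/4$ for infinitely many $k$. ∎

### C.4 Main result for Section 4.1

*Proof of Theorem 4.1.* The claims on the class and the noise follow from the construction and Section C.1. Part (a) is Lemma C.2.

For part (b), take the word $\pi$ and the indices $k$ of Lemma C.3. For any fixed $c$, eventually $\gamma s_k^\gamma/4>c$, and then $\Lambda_A(c\varepsilon_k,\mathcal D_\pi)>n_k$. Lemma C.1 gives $\Lambda_{\rm ERM}(\varepsilon_k,\mathcal D_\pi)\le m_k$. It remains to note that
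$$\frac{n_k}{m_k}\to\frac{1-3\gamma}{1+3\gamma}>1-6\gamma,\qquad n_k\ge q_k=\varepsilon_k^{-r/(r+3)}\ge\varepsilon_k^{-1+\gamma}.\qquad∎$$

## Appendix D: Generalization guarantees and their analysis

Assumption 2.1 holds throughout this appendix. For $K\in\{1,16\}$ define
$$\Phi_K(m,\lambda)=\mathbb E\sup_{h\in\mathcal H}\Big[K^{-1/2}\sum_{i\le Km}\xi_h(z_i)-\lambda m\operatorname{reg}(h)\Big].$$
Let
$$G(m)=\Phi_1(m,1)=\mathbb E\sup_h\Big[-\sum_{i\le m}f_h(z_i)\Big].$$
This is the expected number of mistakes by which ERM beats $h^*$ on the sample. By (1), the last supremum is almost surely nonnegative. Note that $\Phi_{16}(m,4)=G(16m)/4$.

We will show that $G(m)/\sqrt m$ tends to zero, and that it can decrease substantially only while ERM incurs excess risk. Summing the decreases then bounds $G(m)$.

### D.1 Comparing two sample sizes

The comparison will be iterated infinitely often, so it must not lose a multiplicative constant.

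**Lemma D.1.** *There is an absolute constant $C$ such that, with*
$$R(m)=\inf_{0<\beta\le1}\Big\{\frac{Cd\ln(2m)}\beta+m\sup_h\big(C\beta^2\rho(h)-\operatorname{reg}(h)\big)_+\Big\},$$
*all $K,K'\in\{1,16\}$ and $\lambda\in[0,4]$ satisfy*
$$\Phi_K(m,\lambda+1)\le\Phi_{K'}(m,\lambda)+R(m).$$

*Proof.* By (F2), restricting both suprema to the net $\mathcal N$ changes their expectations by at most $Cd\ln(2m)$. For $u\in\mathbb R^{\mathcal N}$ let
$$F(u)=\beta^{-1}\ln\sum_he^{\beta u_h}.$$
This is within $\beta^{-1}\ln|\mathcal N|$ of $\max_hu_h$. Its gradient is a probability vector. Changing $u$ by at most $b$ in each coordinate changes each entry of the gradient by a factor in $[e^{-2b},e^{2b}]$.

Let $U=K^{-1/2}\sum_{i\le K}(\xi_h(z_i))_{h\in\mathcal N}$, and define $U'$ in the same way with $K'$. These vectors are centered and have the same covariance. Their coordinates are bounded by 8, so both satisfy $\mathbb E|U_h|^3\le8\rho(h)$.

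Fix $u$ and put $p=\nabla F(u)$. The third derivative of $t\mapsto F(u+tU)$ is $\beta^2$ times the third central moment of the coordinates of $U$ under the weights $\nabla F(u+tU)$. For $t\in[0,1]$, its absolute value is at most $8e^{16}\beta^2\sum_hp_h|U_h|^3$. The Taylor terms of order at most two have equal expectations for $U$ and $U'$. Therefore, for an absolute constant $C_1$,
$$\mathbb EF(u+U)-\mathbb EF(u+U')\le C_1\beta^2\sum_hp_h\rho(h).$$

Let $\Delta=(\operatorname{reg}(h))_{h\in\mathcal N}\in[0,1]^{\mathcal N}$. By convexity,
$$F(u+U-\Delta)-F(u+U)\le-\langle\nabla F(u+U-\Delta),\Delta\rangle\le-e^{-18}\sum_hp_h\operatorname{reg}(h).$$
Combining the two inequalities gives
$$\mathbb EF(u+U-\Delta)\le\mathbb EF(u+U')+\sup_h\big(e^{18}C_1\beta^2\rho(h)-\operatorname{reg}(h)\big)_+.\tag{6}$$

Take independent copies $U^{(i)}$ and $U'^{(i)}$. In the vector $\sum_{i\le m}(U^{(i)}-\Delta)-\lambda m\Delta$, replace the summands $U^{(i)}-\Delta$ by $U'^{(i)}$ one at a time. Apply (6) to each replacement, conditionally on the other summands. Summing these $m$ inequalities and adding the two approximation errors proves the lemma. ∎

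### D.2 Auxiliary lemmas

**Lemma D.2.** *$G(m)=o(\sqrt m)$.*

*Proof.* Fix $t>0$. The quantity $\sum_i\xi_h(z_i)-m\operatorname{reg}(h)$ is always at most $m$. When $\operatorname{reg}(h)>t$, it is positive only if $\sum_i\xi_h(z_i)>mt$. Thus
$$G(m)\le\mathbb E\sup_{\operatorname{reg}(h)\le t}\Big|\sum_{i\le m}\xi_h(z_i)\Big|+m\,\mathbb P\Big(\sup_h\sum_{i\le m}\xi_h(z_i)>mt\Big).$$
The last term tends to zero, by (F1) applied to $\mathcal H\cup\{h^*\}$. Divide by $\sqrt m$, let $m\to\infty$, and then let $t\to0$. Assumption 2.1 and (F3) give the claim. ∎

**Lemma D.3.** *Suppose that $G(m)=O(m^b)$ with $0<b\le1/2$, and put $\kappa=(1-2b)/(1-b)$. Then there is $B<\infty$ with $\rho(h)\le B\operatorname{reg}(h)^\kappa$ for all $h\in\mathcal H$, where $0^0=1$. Moreover, $R(m)=O(m^{2b/3}\ln(2m))$.*

*Proof.* The first claim is trivial for $b=1/2$, so let $b<1/2$. Fix $h$. Write $t=\operatorname{reg}(h)$, $\sigma^2=\mathbb E\xi_h^2$ and $S=\sum_{i\le m}\xi_h(z_i)$. By (1),
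$$G(m)\ge\mathbb E(S-mt)_+\ge\tfrac12\mathbb E|S|-mt .$$
If $m\sigma^2\ge1$, then $\mathbb ES^4\le3m^2\sigma^4+4m\sigma^2\le7m^2\sigma^4$. Hölder's inequality then gives
$$\mathbb E|S|\ge(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2}\ge\sigma\sqrt{m/7}.$$
So for every $m$,
$$\sigma\sqrt m\le1+6\,(G(m)+mt).$$

If $t=0$, letting $m\to\infty$ gives $\sigma=0$. Otherwise take $m=\lceil t^{-1/(1-b)}\rceil$. Then $mt\le2m^b$, so $\sigma^2=O(m^{2b-1})=O(t^\kappa)$, uniformly in $h$. Since $\rho(h)=\sigma^2+t^2$, the first claim follows.

For any $b\in(0,1/2]$, the supremum in the definition of $R(m)$ is now at most $(CB\beta^2)^{1/(1-\kappa)}=O(\beta^{2(1-b)/b})$. Choosing $\beta=m^{-2b/3}$ gives
$$R(m)=O\big(m^{2b/3}\ln(2m)+m^{(4b-1)/3}\big).$$
The second claim follows because $4b-1\le2b$. ∎

### D.3 Main result for Section 4.2

*Proof of Theorem 4.2.* The ERM attains the supremum that defines $G(m)$. Using it as a candidate in $\Phi_1(m,5)$, and then applying Lemma D.1, gives
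$$G(m)-4m\,\mathbb E\operatorname{reg}(\hat h_m)\le\Phi_1(m,5)\le\tfrac14G(16m)+R(m).$$
Iterate this inequality. The remainder $4^{-J}G(16^Jm)$ tends to zero by Lemma D.2, so
$$G(m)\le\sum_{j\ge0}\Big[4^{j+1}m\,\mathbb E\operatorname{reg}(\hat h_{16^jm})+4^{-j}R(16^jm)\Big].$$

Since $\psi(16m)/\psi(m)\to16^{-a}<1/4$, the first terms sum to $O(m\psi(m))$. Call $b\in(0,1/2]$ *admissible* if $G(m)=O(m^b)$. For an admissible $b$, Lemma D.3 bounds the second terms, and their sum converges because $16^{2b/3}<4$. Hence
$$G(m)=O\big(m\psi(m)+m^{2b/3}\ln(2m)\big).\tag{7}$$

The value $1/2$ is admissible by Lemma D.2. Let $b_0$ be the infimum of the admissible values. By (7) and (F5), $b_0\le\max\{1-a,\,2b_0/3\}$, so $b_0\le1-a$. Every $b\in(1-a,1/2]$ is therefore admissible. As $b\downarrow1-a$, the exponent $(1-2b)/(1-b)$ increases to $2-1/a$. Lemma D.3 now proves part (b).

Next choose an admissible $b$ with $2b/3<1-a$. Lemma D.3 and (7) give
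$$G(m)+R(m)=O(m\psi(m)).$$
Let $16m\le m'<16(m+1)$. If $\sum_{i\le m'}f_h(z_i)\le0$, then $\sum_{i\le16m}f_h(z_i)\le15$, and so
$$\tfrac14\sum_{i\le16m}\xi_h(z_i)-2m\operatorname{reg}(h)\ge2m\operatorname{reg}(h)-4 .$$
Take the supremum over such $h$, take expectations, and apply Lemma D.1 in the other direction:
$$2m\,\mathbb EY_{m'}\le\Phi_{16}(m,2)+4\le G(m)+R(m)+4=O(m\psi(m)).$$
Since $\psi(m)=O(\psi(m'))$, part (a) follows. ∎

## Appendix E: Label complexity of SELF-WL and its analysis

Let $\mathcal H(t)=\{h\in\mathcal H:\operatorname{reg}(h)\le t\}$. Let $\mathcal S_k(t)$ be the set of $k$-tuples shattered by $\mathcal H(t)$, and put $\mathcal S_k=\bigcap_{t>0}\mathcal S_k(t)$. Write $p_k(t)$ and $p_k$ for their probabilities under the product marginal, so that $p_k(t)\downarrow p_k$ as $t\downarrow0$.

We have $p_0=1$ and $p_{d+1}=0$. Let $k^*$ be the largest $k$ with $p_k>0$.

### E.1 Analysis of Phases 1 and 2

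**Lemma E.1.** *Let Assumption 2.1 hold, and fix an integer $M\ge1$. With probability $1-O(L^{-2})$, where the constant may depend on $M$, iteration $k^*$ of Phase 2 retains $m\ge ML$ examples, and these satisfy $\sum_{i\le m}f_{h_{k^*}}(z_i)\le0$.*

*Proof.* Write $k=k^*$ and $p=p_k$. Choose $t>0$ with $p_k(t)\le1.1p$ and $p_{k+1}(t)\le p/(1000M)$. By (F1), for large $L$ and with probability $1-O(L^{-2})$,
$$\mathcal H(L^{-1/4}/2)\subseteq V\subseteq\mathcal H(t).$$

For a $k$-tuple $S$, let $\varphi(S)=\mathbb P_x((S,x)\in\mathcal S_{k+1}(t))$, so that $\mathbb E\varphi(S)=p_{k+1}(t)$. By Hoeffding's inequality, except with exponentially small probability the drawn tuples $S_1,\dots,S_L$ satisfy
$$\#\{i:S_i\in\mathcal S_k\}\ge0.95pL,\qquad\#\{i:S_i\in\mathcal S_k(t)\}\le1.2pL,\qquad\sum_i\varphi(S_i)\le\frac{pL}{500M}.$$
Assume these events. Every drawn tuple in $\mathcal S_k$ is kept, and every kept tuple lies in $\mathcal S_k(t)$. So more than $3/4$ of the kept tuples lie in $\mathcal S_k$.

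*The weak labels equal $h^*$.* Fix $S\in\mathcal S_k$ and a labeling of $S$. By Assumption 2.1, this labeling is realized by a sequence of members of $V$ along which $\rho\to0$. For almost every $x$, some member of the sequence agrees with $h^*$ at $x$. There are finitely many labelings, so $V^{x,h^*(x)}$ shatters $S$ for almost every $x$. Thus $h^*(x)$ is plausible almost everywhere, and almost surely every recorded weak label equals $h^*(x)$.

*Few points are queried.* Outside a null set, a query occurs only when both labels are plausible. In that case more than half of the kept tuples $S$ are shattered by both $V^{x,0}$ and $V^{x,1}$. These tuples satisfy $(S,x)\in\mathcal S_{k+1}(t)$. The probability of a query is therefore at most
$$\frac{2\sum_i\varphi(S_i)}{0.95pL}\le\frac1{200M}.$$
By a Chernoff bound, except with exponentially small probability the first $16ML$ examples cause at most $L$ queries. For $L\ge16M$, this gives $m\ge ML$.

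*The candidate fits as well as $h^*$.* By (1), some member of $\mathcal H$ equals $h^*$ on all retained examples, and it is feasible in step 3. So $h_k$ agrees with $h^*$ on the unqueried examples, and makes no more mistakes than $h^*$ on the queried ones. ∎

### E.2 Analysis of Phase 3

**Lemma E.2.** *Under the hypotheses of Theorem 4.2, there is a deterministic $\delta_L=o(\psi(L))$ such that, with probability $1-O(L^{-2})$, the output $h$ satisfies*
$$\operatorname{reg}(h)\le2^d\big(\min_k\operatorname{reg}(h_k)+\delta_L\big).$$

*Proof.* At $\kappa=2-1/a$ we have $\frac1{2(1-\kappa)}=\frac a{2(1-a)}>a$. So we may fix $\kappa\in(0,2-1/a)$ with $\frac1{2(1-\kappa)}>a$. Take $B$ from Theorem 4.2(b).

Consider one comparison, conditionally on the past. Let $\tau$ be the probability that its two hypotheses disagree. Let $t$ be the excess risk of the winner, and $t'$ the smaller of the two excess risks.

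If $\tau<2L^{-2}$, then $t-t'\le2L^{-2}$. Otherwise $L$ disagreements are found with probability at least $1-e^{-L/4}$. On a disagreement, the loss difference is $\pm1$, and its mean is the risk difference divided by $\tau$. Hoeffding's inequality shows that, in either case and with probability $1-O(L^{-2})$,
$$t\le t'+2\tau\sqrt{\ln L/L}+2L^{-2}.$$

If $t>t'$, then $\tau\le2Bt^\kappa$. Distinguishing whether $4Bt^\kappa\sqrt{\ln L/L}\le t/2$, we obtain $t\le2t'+\delta_L$, where
$$\delta_L=4L^{-2}+\big(8B\sqrt{\ln L/L}\big)^{1/(1-\kappa)}=o(\psi(L)).$$
Applying this bound to the $d$ comparisons in turn proves the lemma. ∎

### E.3 Main results for Section 4.3

*Proof of Theorem 4.3.* Fix $M$, and define $Y_m$ on the part of the stream processed in iteration $k^*$. On the event of Lemma E.1,
$$\operatorname{reg}(h_{k^*})\le\sum_{j:\,16^j\ge ML}Y_{16^j}.$$
By Theorem 4.2(a), (F5) and the geometric decay of $\psi(16^j)$, this sum has expectation at most $C_2M^{-a}\psi(L)$ for large $L$. The constant $C_2$ does not depend on $M$.

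The failure events of Lemmas E.1 and E.2 contribute $O(L^{-2})=o(\psi(L))$. The output $h$ therefore satisfies
$$\limsup_{n\to\infty}\frac{\mathbb E\operatorname{reg}(h)}{\psi(L)}\le2^dC_2M^{-a}.$$
The algorithm does not depend on $M$, so we may let $M\to\infty$. Since $\psi(L)=O(\psi(n))$, the theorem follows. ∎

*Proof of Corollary 4.1.* Apply (F6) to $\mathbb E\operatorname{reg}(\hat h_m)+1/m$. This gives a regular rate $\psi$ with exponent in $(1/2,1)$ such that $\mathbb E\operatorname{reg}(\hat h_m)=O(\psi(m))$, and $\mathbb E\operatorname{reg}(\hat h_m)\ge\psi(m)/2$ for infinitely many $m$. By Theorem 4.3 and (F5), every fixed $\delta>0$ satisfies
$$\sup_{n\ge\delta m}\mathbb E\operatorname{reg}(\text{SELF-WL}(n))=o(\psi(m)).\tag{8}$$

Along these values of $m$, put $\varepsilon=\psi(m)/3$. Then $\Lambda_{\rm ERM}(\varepsilon,\mathcal D)>m$, while (8) gives $\Lambda_{\text{SELF-WL}}(\varepsilon,\mathcal D)\le\delta m+1$ eventually. Since $\delta$ is arbitrary, the first claim follows.

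If the ERM risk is $\Theta(\psi(m))$ for a regular rate $\psi$, then (8) holds for that rate. Given $\varepsilon$, take $m=\Lambda_{\rm ERM}(\varepsilon,\mathcal D)$. As $\varepsilon\to0$, we have $m\to\infty$ and $\psi(m)=O(\varepsilon)$. So (8) gives $\Lambda_{\text{SELF-WL}}(\varepsilon,\mathcal D)\le\delta m+1$ for all small $\varepsilon$, which proves the second claim. ∎
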